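\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Nodes}{{\mathcal N}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\F}{{\mathcal F}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\pool}{\mathrm{pool}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Neff}{N_{\mathrm{eff}}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}[theo]{Assumption}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\title[Phase transition of local tip pool sizes]{Phase transition and high-throughput limit of local tip pool sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

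\begin{document}

\begin{abstract}
In a distributed ledger based on a directed acyclic graph, each of $N$ nodes attaches its blocks to $k$ unreferenced blocks (tips), drawn uniformly from its own delayed view. Under Poisson issuance of rate $\lambda$ and bounded delays, the tip pools are known to be stable. We study their size as $\lambda\to\infty$, for a fixed network with positive bounded delays.

If the delays satisfy the triangle inequality and are either deterministic or atomless, we find an explicit critical value $k_c$. The stationary number of tips is of order $\lambda$ for $k<k_c$, and has exponential tails uniformly in $\lambda$ for $k>k_c$. In the deterministic case we also identify the limit of every rescaled pool. For equal rates and a constant delay, $k_c=(N+1)/2$ and the limit has a closed form. For atomless delays without the triangle inequality, we locate the threshold between a linear stationary backlog and a backlog that, started from the genesis, stays logarithmic over polynomial time. An example shows that random delays can create two regimes with exponentially long lifetimes.
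\end{abstract}

\maketitle

\section{Introduction}
Servers that share a backlog through delayed messages duplicate part of their work. Once such a system is known to be stable, the next question is how much backlog the duplication causes, and how much spare capacity removes it.

Distributed ledgers based on a directed acyclic graph (DAG) pose this question concretely. Blocks are issued at rate $\lambda$, and each block references $k$ earlier blocks that its issuer believes to be unreferenced. The unreferenced blocks, or \emph{tips}, are the backlog. The standard prediction, which goes back to Popov~\cite{Popov}, is that a network with delay $h$ carries about
\begin{equation}\label{eq:popov}
\frac{k}{k-1}\,\lambda h
\end{equation}
tips. According to this formula the backlog is proportional to the throughput for every $k$, and no choice of $k$ gains more than a factor of two over $k=2$.

Formula~\eqref{eq:popov} assumes that all participants share one delayed view. M\"uller, Amigo, Reiffers-Masson and Ruano-Rinc\'on~\cite{MARR} introduced a continuous-time model in which each node has its own view, and proved that it is stable. They single out the expected pool size as the most important quantity left to understand, and consider closed formulas out of reach in general. They also remark that the pools are very small when $k$ is close to the number of nodes. The constants in their proof are exponential in $\lambda$, since the proof waits for long pauses in the issuance.

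We study the same model at high throughput and show that it has a phase transition in $k$ that~\eqref{eq:popov} misses. When the delays satisfy the triangle inequality, a fixed number of references keeps the backlog bounded at all throughputs.

\subsection{Informal description}
Two mechanisms determine the size of the pools.

\textbf{The race for a block:} A node that receives a block will reference it, unless it first hears that another node has done so. The smaller its pool, the sooner it acts. The issuer enters this race at once, and its reference travels as fast as the block did.

\textbf{The reference budget:} A node that issues a fraction $p$ of the blocks can reference at most a fraction $kp$ of them. If it wins more races than that, its pool grows until it has become slow enough.

Take $N$ equally active nodes, a constant delay, and small pools. The issuer references its own block. Every other node competes only with the issuer, because messages from third parties come too late, and it wins half of the time. A block then uses up $1+(N-1)/2$ references. This suggests that small pools can be sustained exactly when $k>(N+1)/2$.

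\subsection{Contributions}
Throughout, the network is fixed, the delays between distinct nodes are positive and bounded, and node $i$ issues a fraction $p_i$ of the blocks. The paper has four main results.
\begin{enumerate}
\item \emph{A sharp threshold.} Suppose that the delays satisfy the triangle inequality (Assumption~\ref{ass:tri}) and are deterministic or atomless. For $k<k_c$ the stationary number of tips is of order $\lambda$, and for $k>k_c$ it has exponential tails uniformly in $\lambda$ (Theorems~\ref{theo:atomless} and~\ref{theo:metric}). For atomless delays, $k_c=(1+1/\min_ip_i)/2$. For deterministic delays $k_c$ is given by~\eqref{eq:kc}. If all triangle inequalities are strict, this becomes
\begin{equation}\label{eq:neff}
k_c=\frac{1+\Neff}{2},\qquad
\Neff:=\max_{S\ne\emptyset}\frac{\bigl(\sum_{i\in S}p_i\bigr)^2}{\sum_{i\in S}p_i^2}.
\end{equation}
\item \emph{The size of the pools.} For deterministic delays satisfying the triangle inequality, every stationary pool size divided by $\lambda$ converges, with exponential concentration. The limit is given by the greatest solution of $N$ explicit equations (Theorem~\ref{theo:metric}). For equal rates, constant delay $h$ and $k<(N+1)/2$, each local pool has asymptotic size
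\[
\frac{2k\,\lambda h}{N\log\frac{N-1}{N+1-2k}},
\]
which tends to~\eqref{eq:popov} as $N\to\infty$. For random delays satisfying the triangle inequality, the pools lie between the least and the greatest solution (Theorem~\ref{theo:sandwich}).
\item \emph{General atomless delays.} Without the triangle inequality there is still an explicit threshold (Theorem~\ref{theo:general}). Below it the largest stationary pool has mean at least $c\lambda$. Above it the pools, started from the genesis, stay $O(\log\lambda)$ over polynomial time. For equal rates and independent delays uniform on $(0,\Delta)$, the threshold is of order $\sqrt N$.
\item \emph{Bistability.} There is a symmetric network with random delays and $k=2$ in which convergence to stationarity takes a time exponential in $\lambda$ (Theorem~\ref{theo:bistable}).
\end{enumerate}

The main difficulty is that the rate at which a tip is referenced blows up as the rescaled pools approach zero, and the transition takes place at exactly this singularity. We therefore do not use a fluid limit. We prove comparison inequalities that hold at every scale between $1$ and $\lambda$. For deterministic delays, zero always solves the limiting equations, and a nucleation argument is needed to show that the stationary law selects the greatest solution.

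\subsection{Related work}
\textbf{Models with one view.}
Popov~\cite{Popov} obtained his prediction from a stationarity heuristic. King~\cite{King} proved a fluid limit for $k=2$ and a constant delay, together with its convergence to $2h$. Variable delays were modelled by Cullen et al.~\cite{Cullen}, and Feng and King~\cite{FengKing} proved a fluid limit for delays taking finitely many values. Penzkofer et al.~\cite{Penzkofer} predicted the pool size for several delay classes by combining a race between exponential clocks with Little's law. Our balance equations adapt that heuristic to $N$ views. In all these models a delayed block is hidden from everybody, including its issuer.

\medskip
\textbf{Local views.}
Kumar et al.~\cite{Kumar} study local views in discrete time, with deterministic delays and deterministic issuance. The closest work is~\cite{MARR}. We take from it the model and the facts for fixed $\lambda$ recalled in Section~\ref{sec:dyn}. To our knowledge, neither a threshold in $k$ nor a high-throughput limit has been established for this model.

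\medskip
\textbf{Methods.}
Lemma~\ref{lem:conc} uses an exponential supermartingale, as in~\cite{Freedman}. Formula~\eqref{eq:kc} is of Collatz--Wielandt type~\cite{LN}, and we evaluate it by the variational argument used for the Bradley--Terry equations~\cite{Zermelo,Ford}. Selecting an equilibrium by comparing transition costs is an idea of Freidlin and Wentzell~\cite{FW}. The rule in Section~\ref{sec:general} is a version of Mat\'ern's sequential thinning~\cite{Matern}. Bistability is a known phenomenon in loss networks~\cite{GHK}.

\section{Notations and setting}
Table~\ref{tab:notation} lists the main symbols. The constants $c,C\in(0,\infty)$ may change from line to line. They may depend on the network, on $k$ and on parameters that have been fixed, but never on $\lambda$. An event is \emph{overwhelming} if it fails with probability at most $Ce^{-c\lambda}$. Inequalities between vectors are coordinatewise.

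\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
Variable & Description\\ \hline\hline
$\Nodes=\{1,\dots,N\}$, $o$ & nodes and perfect observer\\
$\lambda_i=\lambda p_i$ & issuance rate of node $i$\\
$\mu_i$ & law of the delay vector of a block of node $i$\\
$t_b$, $A_b(j)$ & issuance time of block $b$ and its arrival time at $j$\\
$X_t^{(l)}$ & size of the tip pool $\pool_t(l)$\\
$1/U_j(t)$ & rate at which node $j$ references each of its tips\\
$R_l(\tau)$, $x_l(\tau)$ & winning probability and mean sojourn time in the race\\
$\tau^-$, $\tau^+$ & least and greatest solution of the balance equations\\
\hline
\end{tabular}
\caption{Main notation}\label{tab:notation}
\end{table}

\subsection{Peer-to-peer network}
There are $N\ge2$ nodes. A block $b$ issued by node $i$ at time $t_b$ carries a delay vector $\delta^{(b)}$ with law $\mu_i$, and reaches node $j$ at time $A_b(j):=t_b+\delta^{(b)}(j)$. The coordinates of a delay vector may be dependent. We write $\delta_1,\dots,\delta_N$ for independent vectors with laws $\mu_1,\dots,\mu_N$.

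\begin{ass}[Bounded delays]\label{ass:delay}
Almost surely, $\delta_i(i)=0$ and $0<\delta_i(j)\le\Delta$ for all $j\ne i$.
\end{ass}

The next assumption is imposed only where stated.

\begin{ass}[Triangle inequality]\label{ass:tri}
For all distinct $i,j,l\in\Nodes$, almost surely $\delta_i(l)\le\delta_i(j)+\delta_j(l)$.
\end{ass}

The delays are \emph{metric} if they are constants $d_{ij}$ satisfying Assumption~\ref{ass:tri}. Symmetry is not required. Gossip over a connected graph with fixed edge latencies gives metric delays. Assumption~\ref{ass:tri} also holds when all delays between distinct nodes lie in an interval $[h,2h]$, and when $\delta_i(j)=H_i+d_{ij}$ for $j\ne i$, with $d$ metric and $H_i\ge0$ a random upload time. The delays are \emph{atomless} if no $\delta_i(j)$ with $i\neq j$ has an atom.

\subsection{Block issuance and tip selection}\label{sec:dyn}
The observer $o$ issues nothing and receives every block with delay $0$. For $l\in\Nodes\cup\{o\}$, the set $\pool_t(l)$ consists of the blocks $b$ with $A_b(l)\le t$ such that no block referencing $b$ has reached $l$ by time $t$. Its size is $X_t^{(l)}$. An observer tip belongs to the pool of its issuer, so $X_t^{(o)}\le\sum_{l\in\Nodes}X_t^{(l)}$.

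\begin{ass}[Poisson issuance]\label{ass:poisson}
The nodes issue blocks according to independent Poisson processes of rates $\lambda_i=\lambda p_i$, where $p_i>0$ and $\sum_ip_i=1$. A block issued by $i$ at time $t$ references $\min\{k,X_{t-}^{(i)}\}$ distinct, uniformly chosen elements of $\pool_{t-}(i)$, where $k\ge2$. Its delay vector is independent of this choice and of the past.
\end{ass}

Assumptions~\ref{ass:delay} and~\ref{ass:poisson} are always in force. We write $(\F_t)$ for the filtration generated by the issued blocks, including their delay vectors, and $p_{\min}:=\min_ip_i$.

We use the following facts from~\cite[Sections~3 and~4]{MARR}. For each fixed $\lambda$ the process has a time-stationary version on $\mathbb R$. In this version $X_0^{(o)}$ has a finite exponential moment, and $\E X_0^{(o)}/\lambda$ is the mean time until a typical block is first referenced. The local pools also have finite exponential moments, because $X_0^{(l)}-X_0^{(o)}$ is at most $k$ times the number of blocks issued in $(-\Delta,0]$. Unless another initial state is specified, we work with the stationary version.

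For $j\in\Nodes$ put
\[
U_j(t):=\frac{\max\{X_t^{(j)},k\}}{k\lambda_j}.
\]
Node $j$ references each element of its pool at rate exactly $1/U_j(t-)$.

The arrivals at node $j$, including its own blocks, form a Poisson process of intensity at most $\lambda$. Each arrival changes $X^{(j)}$ by an amount in $[-k,1]$, and hence changes $U_j$ by at most $1/\lambda_j$. Fix $\eps,K>0$, and cut an interval of length at most $Ka$ into cells of length $\eps p_ja/2$. Outside an event of probability $Ce^{-c\lambda a}$, the function $U_j$ varies by at most $\eps a$ on every cell. Estimates at fixed times therefore extend to intervals. We call this the \emph{grid argument}.

\subsection{The balance equations}
Let $I$ have law $(p_i)$ and, given $I$, let $\delta$ have law $\mu_I$. Let $E_1,\dots,E_N$ be standard exponential variables. We take $(I,\delta)$, the $E_j$ and the $\delta_j$ to be independent, and set $\delta(o)=\delta_j(o)=0$. For $\tau\in[0,\infty)^N$ define
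\begin{align*}
\Lambda_l(\tau)&:=\min_{j\in\Nodes}\{\delta(j)+\tau_jE_j+\delta_j(l)\}-\delta(l), && l\in\Nodes\cup\{o\},\\
\Theta_l(\tau)&:=\min_{j\in\Nodes\setminus\{l\}}\{\delta(j)+\tau_jE_j+\delta_j(l)\}-\delta(l), && l\in\Nodes.
\end{align*}
These variables describe a race in which each node $j$ references a block a time $\tau_jE_j$ after receiving it. Put
\[
x_l(\tau):=\E\max\{\Lambda_l(\tau),0\},\qquad
R_l(\tau):=\P\bigl(\tau_lE_l<\Theta_l(\tau)\bigr).
\]
For $l\in\Nodes$ we have $\Lambda_l=\min\{\tau_lE_l,\Theta_l\}$, and $\Theta_l$ is independent of $E_l$. Hence
\begin{equation}\label{eq:xR}
x_l(\tau)=\int_0^\infty e^{-u/\tau_l}\,\P(\Theta_l(\tau)>u)\,du=\tau_lR_l(\tau).
\end{equation}
Each $x_l$ is continuous and nondecreasing. The function $R_l$ is lower semicontinuous, and by~\eqref{eq:xR} it is continuous where $\tau_l>0$. It is nonincreasing in $\tau_l$ and nondecreasing in the other coordinates. We put $F_l:=x_l/(kp_l)$ for $l\in\Nodes$.

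\begin{defi}[Balance equations]
A vector $\tau\in[0,\infty)^N$ solves the balance equations if, for every $l\in\Nodes$,
\begin{equation}\label{eq:balance}
R_l(\tau)\le kp_l,\qquad\text{with equality whenever }\tau_l>0.
\end{equation}
\end{defi}

For a solution, $x_l(\tau)=kp_l\tau_l$. Let $y^\circ:=(1/p_l)_{l\in\Nodes}$. As $s\to\infty$, we have $R_l(sy^\circ)\to p_l$. Since $k\ge2$, there is $s^\circ>0$ such that
\begin{equation}\label{eq:large}
R_l(sy^\circ)\le\tfrac34kp_l\qquad\text{for all }s\ge s^\circ,\ l\in\Nodes.
\end{equation}

\begin{lem}[Extremal solutions]\label{lem:extremal}
The equations~\eqref{eq:balance} have a least solution $\tau^-$ and a greatest solution $\tau^+$. If $\tau\le F(\tau)$, then $\tau\le\tau^+$. If $R_l(\tau)\le kp_l$ for all $l$, then $\tau\ge\tau^-$.
\end{lem}

\begin{proof}
Suppose that $\tau\le F(\tau)$, and let $s$ be minimal with $\tau\le sy^\circ$. Then $s<s^\circ$, since otherwise $\tau\le F(sy^\circ)\le\frac34sy^\circ$. So the supremum $\tau^+$ of all such $\tau$ is finite. It is a fixed point of the monotone map $F$, which gives $R_l(\tau^+)=kp_l$ when $\tau_l^+>0$. If $\tau^+_l=0$ and $R_l(\tau^+)>kp_l$, a small increase of the $l$th coordinate would preserve $\tau\le F(\tau)$, which is impossible. Thus $\tau^+$ solves~\eqref{eq:balance}.

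The set $\{\tau:R_l(\tau)\le kp_l\text{ for all }l\}$ is nonempty, closed, and stable under coordinatewise minima. It therefore has a least element $\tau^-$. If $\tau_l^->0$ and $R_l(\tau^-)<kp_l$, we could decrease the $l$th coordinate slightly and stay in the set. So $\tau^-$ solves~\eqref{eq:balance}. Finally, every solution satisfies both conditions in the statement.
\end{proof}

\section{Comparison with the race}
The fates of different blocks are dependent: they share the pools, and one message removes up to $k$ tips. We handle this dependence by giving each block a score whose drift has a known sign.

\subsection{An exponential inequality}
A \emph{score family} on $[T_0,T]$ assigns to every block $b$ issued in $(T_0,T]$ an adapted right-continuous process $v_b:[t_b,T]\to[0,1]$ with two properties. First, $v_b(t_b)$ is a deterministic function of $t_b$, the issuer and $\delta^{(b)}$. Second, $v_b$ is absolutely continuous, except for jumps at the times when a block referencing $b$ is issued.

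The \emph{drift} of $v_b$ is its derivative plus the intensity-weighted mean of its jumps. The \emph{mass} of the family is $m:=\E\sum_bv_b(t_b)$. Freezing scores at stopping times gives a score family with the same mass. Blocks that we do not mention have score $0$.

\begin{lem}[Concentration of scores]\label{lem:conc}
Let $M\ge m$, $0<\eps\le1$ and $c_0:=1/(32(k+1))$. If all drifts are nonpositive, then
\[
\P\Bigl(\sum_bv_b(T)\ge m+\eps M\Bigm|\F_{T_0}\Bigr)\le e^{-c_0\eps^2M}.
\]
If all drifts are nonnegative, the same bound holds for the event $\{\sum_bv_b(T)\le m-\eps M\}$.
\end{lem}

\begin{proof}
Let $B:=4(k+1)$. Put $\theta:=\eps/(4B)$ in the first case and $\theta:=-\eps/(4B)$ in the second, and let $f(v):=\theta v+B\theta^2v(1-v)$. On $[0,1]$ the derivative $f'$ has the sign of $\theta$ and satisfies $|f'|\le2|\theta|$. Moreover,
\[
f(v+z)-f(v)=f'(v)z-B\theta^2z^2.
\]
Let $\Xi_t:=\sum_{b:\,t_b\le t}f(v_b(t))$. An issuance creates one score $v$ and changes at most $k$ scores $v_b$, by amounts $z_b$. The jump $\xi$ of $\Xi$ is thus a sum of at most $k+1$ terms, and $|\xi|\le1$. By the Cauchy--Schwarz inequality, $\xi^2\le B\theta^2(v^2+\sum_bz_b^2)$. Therefore
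\[
e^\xi-1\le\xi+\xi^2\le(\theta+2B\theta^2)v+\sum_bf'(v_b)z_b.
\]
After compensating the jumps and adding the continuous part, block $b$ contributes $f'(v_b)$ times its drift. This is nonpositive in both cases. Let $m_t$ be the mass of the blocks issued up to time $t$. Then $\exp(\Xi_t-(\theta+2B\theta^2)m_t)$ is a nonnegative local supermartingale, and hence a supermartingale. Since $f(v)\ge\theta v$, Markov's inequality bounds the probability by $\exp(-|\theta|\eps M+2B\theta^2M)=e^{-c_0\eps^2M}$.
\end{proof}

\subsection{Upper and lower comparison}
A block is \emph{$\tau$-exposed} from the first time at which it belongs to the pool of a node $j$ with $U_j>\tau_j$.

For a given $l\in\Nodes\cup\{o\}$ we define windows $J_j(T,s)$, $j\in\Nodes$. For metric delays, put
\[
J_j(T,s):=[T-s-d_{jl},\,T-d_{jl}],
\]
where $d_{ll}=d_{jo}=0$. For other delays, put $J_l(T,s):=[T-s,T]$ and $J_j(T,s):=[T-s-\Delta,T]$ for $j\ne l$.

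\begin{lem}[Comparison]\label{lem:comp}
Let $l\in\Nodes\cup\{o\}$ and $0<\eps\le1$.
\begin{itemize}
\item[(a)] Suppose that Assumption~\ref{ass:tri} holds and $\tau\in(0,\infty)^N$. Let $V$ count the blocks of $\pool_T(l)$, other than the genesis, that are not $\tau$-exposed at time $T$. For the stationary process, or the process started from the genesis, and for $M\ge\lambda x_l(\tau)$,
\[
\P\bigl(V>\lambda x_l(\tau)+\eps M\bigr)\le e^{-c_0\eps^2M}.
\]
\item[(b)] Let $\tau\in[0,\infty)^N$ and $s>0$. Given any history up to time $T-s-\Delta$, the probability that $U_j\ge\tau_j$ on $J_j(T,s)$ for all $j$, while
\[
X_T^{(l)}<\lambda\int_0^s\P(\Lambda_l(\tau)>u)\,du-\eps\lambda s,
\]
is at most $e^{-c_0\eps^2\lambda s}$.
\item[(c)] Let $l\in\Nodes$, and let $\Pi$ count the blocks issued by $l$ in $(T-s,T]$. Then (b) holds without the condition on $U_l$, with $\Theta_l$ in place of $\Lambda_l$ and $X_T^{(l)}+k\Pi$ in place of $X_T^{(l)}$.
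\end{itemize}
\end{lem}

\begin{proof}
We may assume that all $\tau_j$ are positive. Indeed, $U_j\ge1/\lambda_j$ always holds, and replacing $\tau_j=0$ by $1/\lambda_j$ only strengthens (b) and (c). Define
\[
\bar g_j(u):=\P(u+\delta_j(l)>T),\qquad g_j(u):=\E\,\bar g_j(u+\tau_jE_j).
\]
The function $g_j$ is Lipschitz, and $g_j'=(g_j-\bar g_j)/\tau_j\ge0$ almost everywhere.

A node references a given block at most once. For a block $b$ with $A_b(l)\in(T-s,T]$, let $v_b:=\prod_{j\in\Nodes}\gamma_{b,j}$, where
\[
\gamma_{b,j}(t):=
\begin{cases}
g_j(\max\{t,A_b(j)\}) & \text{if $j$ has not referenced $b$ by time $t$},\\
\1\{A_{b'}(l)>T\} & \text{if $j$ has done so, with the block $b'$}.
\end{cases}
\]
Since $g_j=1$ on $[T,\infty)$, we have $v_b(T)=\1\{b\in\pool_T(l)\}$. The initial value is the probability that $\Lambda_l(\tau)>T-A_b(l)$, given $\delta=\delta^{(b)}$. By Campbell's formula the mass is
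\[
\lambda\int_0^s\P(\Lambda_l(\tau)>u)\,du\le\lambda\min\{s,x_l(\tau)\}.
\]
If the issuance starts later than $T-s-\Delta$, the mass is only smaller. The drift of $v_b$ at time $t$ is
\begin{equation}\label{eq:drift}
\sum_j\bigl(g_j(t)-\bar g_j(t)\bigr)
\Bigl(\frac1{\tau_j}-\frac{\1\{b\in\pool_t(j)\}}{U_j(t)}\Bigr)\prod_{i\ne j}\gamma_{b,i}(t).
\end{equation}
The sum runs over the nodes that have received $b$ and have not referenced it.

(a) Freeze $v_b$ when $b$ becomes exposed. Before that time, every term of~\eqref{eq:drift} with $b\in\pool_t(j)$ is nonpositive.

We claim that the other terms vanish. If $b\notin\pool_t(j)$, then some node $i\ne j$ has referenced $b$ with a block $b'$ such that $A_{b'}(j)\le t$. If $A_{b'}(l)\le T$, then $\gamma_{b,i}(t)=0$. Otherwise $i,j,l$ are three distinct nodes. Assumption~\ref{ass:tri} then gives, for almost every value of $\delta_j(l)$,
\[
t+\delta_j(l)\ge A_{b'}(j)+\delta_j(l)\ge A_{b'}(l)>T.
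\]
So $\bar g_j(t)=g_j(t)=1$, which proves the claim. Apply Lemma~\ref{lem:conc} and let $s\to\infty$.

(b) The factor $\gamma_{b,j}$ changes only during $J_j(T,s)$. For metric delays, this holds because $A_b(j)\ge A_b(l)-d_{jl}>T-s-d_{jl}$, and $g_j=\bar g_j=1$ after time $T-d_{jl}$. For other delays it is immediate. Freeze all scores at the first time $t$ such that $t\in J_j(T,s)$ and $U_j(t)<\tau_j$ for some $j$. Until then~\eqref{eq:drift} is nonnegative. Apply Lemma~\ref{lem:conc} with $M=\lambda s$.

(c) Repeat the proof of (b) without the factor $\gamma_{b,l}$. A block whose unfrozen score ends at $1$ is either in $\pool_T(l)$ or has been referenced by $l$ during $(T-s,T]$.
\end{proof}

\subsection{Building up a pool}
The next lemma makes no assumption on the earlier size of the pool of $l$.

\begin{lem}[Growth of one pool]\label{lem:growth}
For every $\gamma>0$ there are $K,c,C$ with the following property. Let $l\in\Nodes$ and $\tau\in[0,\infty)^N$ satisfy $\tau_l>0$ and $R_l(\tau)\ge(1+\gamma)kp_l$. Given any history up to time $T-K\tau_l-\Delta$, the probability that
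\[
U_j\ge\tau_j\text{ on }J_j(T,K\tau_l)\text{ for all }j\ne l,\qquad\text{but}\qquad U_l(T)<\tau_l,
\]
is at most $Ce^{-c\lambda\tau_l}$.
\end{lem}

\begin{proof}
Write $a:=\tau_l$ and $\beta_0:=\gamma kp_l/2<1$. We work on the event that the conditions on the nodes $j\neq l$ hold, and discard a bounded number of events of probability $Ce^{-c\lambda a}$.

Since $R_l(\tau)\le\beta_0+\P(\Theta_l>\beta_0a)$, we have $\P(\Theta_l>u)\ge(1+\gamma/2)kp_l$ for $u\le s:=\beta_0a$. Fix $t\in[T-(K-1)a,T]$. Lemma~\ref{lem:comp}(c) gives $X_t^{(l)}+k\Pi\ge(1+\gamma/3)k\lambda_ls$, and the Poisson variable $\Pi$ is at most $(1+\gamma/6)\lambda_ls$. So $U_l(t)\ge\gamma\beta_0a/6$. By the grid argument, $U_l\ge\beta_1a$ on all of $[T-(K-1)a,T]$, where $\beta_1:=\gamma\beta_0/12$.

Choose $K_1$ with $e^{-K_1}\le\beta_0$. As $R_l$ is nonincreasing in $\tau_l$, for $0<\beta\le1$ we have
\[
\int_0^{K_1a}e^{-u/(\beta a)}\,\P(\Theta_l>u)\,du
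\ge\beta a\bigl(R_l(\tau)-e^{-K_1}\bigr)\ge(1+\gamma/2)kp_l\,\beta a.
\]
Let $\beta\in[\beta_1,1]$, and suppose that $U_l\ge\beta a$ on $[t,T]\subset[T-Ka,T]$. Then Lemma~\ref{lem:comp}(b) and the grid argument give $U_l\ge(1+\gamma/4)\beta a$ on $[t+K_1a,T]$. A bounded number $n$ of such steps reaches the level $a$. Take $K\ge1+nK_1$.
\end{proof}

\begin{rem}\label{rem:modified}
Let the delays be metric. Suppose that, on a deterministic set of times, the issuance times and the choice of tips from the local pools follow some other nonanticipating rule. Lemma~\ref{lem:growth} remains valid if this set avoids all windows $J_j(T,K\tau_l)$, $j\in\Nodes$. Indeed, a block issued by $j$ outside its window creates no nonzero score, changes no score, and does not reach $l$ during $[T-K\tau_l,T]$.
\end{rem}

\section{Stationary pools under the triangle inequality}
In this section Assumption~\ref{ass:tri} holds.

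\subsection{Tail bounds uniform in the throughput}
We first use stationarity to show that exposed blocks are rare.

\begin{lem}[Exposed blocks]\label{lem:exposed}
Let $\tau_j\ge1/\lambda_j$ for all $j$. Let $\Pi_j$ be the number of arrivals at $j$ during $(0,1/\lambda]$, and put $\widehat X_j:=X_0^{(j)}+\Pi_j$. For $l\in\Nodes$, the probability that $U_l(0)\le\tau_l$ and that $\pool_0(l)$ contains a $\tau$-exposed block is at most
\[
\lambda\tau_l\sum_{j\in\Nodes}\E\bigl[\widehat X_j;\ \widehat X_j>k\lambda_j\tau_j\bigr].
\]
\end{lem}

\begin{proof}
At most $\widehat X_j$ blocks visit the pool of $j$ during $(0,1/\lambda]$. They can become exposed there only if $\widehat X_j>k\lambda_j\tau_j$. So the mean number $\nu$ of blocks that become exposed per unit time is at most $\lambda$ times the sum in the statement.

Let $V'$ be the number of exposed blocks in $\pool_0(l)$. Node $l$ references exposed blocks with intensity $\E[V'/U_l(0)]$. It references each of them at most once, and a stationary displacement of points preserves intensity. Hence $\E[V'/U_l(0)]\le\nu$. The event in question implies $V'/U_l(0)\ge1/\tau_l$, so its probability is at most $\tau_l\nu$.
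\end{proof}

\begin{prop}[Uniform tails]\label{prop:tails}
Let $y\in(0,\infty)^N$, $\rho\in(0,1)$ and $s_*\ge0$ be such that $R_l(sy)\le\rho kp_l$ for all $l$ and all $s>s_*$. Put $Y:=\max_l\lambda U_l(0)/y_l$. Then
\[
\P(Y>M)\le Ce^{-cM}\qquad\text{for all }\lambda>0\text{ and }M>\lambda s_*.
\]
\end{prop}

\begin{proof}
Choose $\kappa>1$ with $\kappa^2\rho<1$, and let $\psi(M):=\E[Y;Y>M]$. We may assume that $M\ge2$ and that $Mp_ly_l\ge1$ for all $l$. Put $\tau:=\kappa^2My/\lambda$.

On the event $\{M<Y\le\kappa M\}$, some node $l$ has $X_0^{(l)}>kp_ly_lM$ and $U_l(0)\le\tau_l$. By~\eqref{eq:xR}, $\lambda x_l(\tau)\le\kappa^2\rho\,kp_ly_lM$. By Lemma~\ref{lem:comp}(a), outside an event of probability $Ce^{-cM}$, the pool of $l$ must then contain an exposed block.

Let $\Pi:=\max_j\Pi_j/(kp_jy_j)$. Each $\Pi_j$ is Poisson with mean $1$. If $\widehat X_j>k\lambda_j\tau_j$, then $Y+\Pi>\kappa^2M$. On this event,
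\[
Y+\Pi\le CY\1\{Y>\kappa M\}+C\Pi\1\{\Pi>(\kappa^2-\kappa)M\}.
\]
Lemma~\ref{lem:exposed} now gives $\P(M<Y\le\kappa M)\le CM\psi(\kappa M)+Ce^{-cM}$. Consequently,
\begin{equation}\label{eq:recursion}
\psi(M)\le CM^2\psi(\kappa M)+Ce^{-cM}.
\end{equation}

Put $M_n:=\kappa^nM$. We have $\prod_{r<n}(CM_r^2)\le\exp(C'\log^2M_n)$, so iterating~\eqref{eq:recursion} yields
\[
\psi(M)\le e^{C'\log^2M_n}\psi(M_n)+C\sum_{r<n}e^{C'\log^2M_r-cM_r}.
\]
For fixed $\lambda$, the variable $Y$ has a finite exponential moment. So the first term tends to $0$ as $n\to\infty$. The second is at most $C''e^{-cM/2}$, with constants that do not depend on $\lambda$.
\end{proof}

By~\eqref{eq:large}, the proposition always applies with $y=y^\circ$ and $s_*=s^\circ$. In particular, $X_0^{(l)}\le C\lambda$ is overwhelming, and each moment of $X_0^{(l)}/\lambda$ is bounded for $\lambda\ge1$.

\subsection{High-throughput bounds}
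For $l\in\Nodes$ define
\begin{align*}
\underline u_l&:=\sup\{r:\ \{U_l(0)\ge r\}\text{ is overwhelming}\},\\
\overline u_l&:=\inf\{r:\ \{U_l(0)\le r\}\text{ is overwhelming}\}.
\end{align*}
Then $0\le\underline u\le\overline u<\infty$.

\begin{theo}[Bounds by the extremal solutions]\label{theo:sandwich}
Under Assumption~\ref{ass:tri}, we have $\tau^-\le\underline u\le\overline u\le\tau^+$. For every $l\in\Nodes\cup\{o\}$ and $\eps>0$, the event
\[
x_l(\underline u)-\eps\le X_0^{(l)}/\lambda\le x_l(\overline u)+\eps
\]
is overwhelming. In particular, if~\eqref{eq:balance} has a single solution $\tau$, then $X_0^{(l)}/\lambda\to x_l(\tau)$ in probability and in mean.
\end{theo}

\begin{proof}
Let $\tau:=\overline u+\eps\1$. By the Cauchy--Schwarz inequality and the moment bounds, the bound in Lemma~\ref{lem:exposed} is at most $Ce^{-c\lambda}$. So, with overwhelming probability, no local pool contains a $\tau$-exposed block. The same is then true of the observer pool, which is contained in their union. By Lemma~\ref{lem:comp}(a), the event $X_0^{(l)}/\lambda\le x_l(\tau)+\eps$ is overwhelming. As $\eps$ is arbitrary and $x_l$ is continuous, this proves the upper bound. It also gives $\overline u\le F(\overline u)$, so $\overline u\le\tau^+$ by Lemma~\ref{lem:extremal}.

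Next let $\tau_j:=\max\{\underline u_j-\eps,0\}$. By the grid argument, the event that $U\ge\tau$ on a fixed bounded interval is overwhelming. Lemma~\ref{lem:comp}(b), with $s$ large, proves the lower bound.

Finally, suppose that $R_l(\underline u)>kp_l$ for some $l$. Replace $\tau_l$ by $\underline u_l+\eps$. By lower semicontinuity, $R_l(\tau)>kp_l$ for small $\eps$. By Lemma~\ref{lem:growth}, the event $U_l(0)\ge\underline u_l+\eps$ is then overwhelming, a contradiction. Hence $\underline u\ge\tau^-$ by Lemma~\ref{lem:extremal}.
\end{proof}

\subsection{The threshold for atomless delays}
\begin{defi}[The two phases]
The ledger is \emph{uniformly bounded} if
\[
\P(X_0^{(l)}>M)\le Ce^{-cM}\qquad\text{for all }\lambda>0,\ M>0,\ l\in\Nodes\cup\{o\}.
\]
It is \emph{congested} if the event $c\lambda\le X_0^{(o)}\le C\lambda$ is overwhelming.
\end{defi}

The mean time until a block is first referenced is $O(1/\lambda)$ in the first phase. In the second it stays bounded away from zero.

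\begin{theo}[Threshold for atomless delays]\label{theo:atomless}
Suppose that Assumption~\ref{ass:tri} holds, and let $k_*:=(1+1/p_{\min})/2$.
\begin{itemize}
\item[(a)] If $k>k_*$, the ledger is uniformly bounded.
\item[(b)] If $k=k_*$, then $\E X_0^{(l)}=o(\lambda)$ for all $l\in\Nodes\cup\{o\}$.
\item[(c)] If $k<k_*$ and the delays are atomless, the ledger is congested. Moreover, $X_0^{(l)}\ge c\lambda$ is overwhelming for every node with $p_l<1/(2k-1)$.
\end{itemize}
\end{theo}

\begin{proof}
Let $s>0$. Given $I=i\ne l$, the event $sE_l<\Theta_l(s\1)$ implies
\[
\delta(l)+sE_l<\delta_i(l)+sE_i.
\]
The two sides are independent and identically distributed, so this has probability at most $1/2$. Given $I=l$, the event has probability less than $1$. Hence $R_l(s\1)<(1+p_l)/2\le k_*p_l$.

Part (a) now follows from Proposition~\ref{prop:tails}, with $y=\1$ and $s_*=0$. If $k=k_*$, then $F_l(s\1)<s$ for all $l$ and $s>0$. So the smallest $s$ with $\tau^+\le s\1$ is $0$, and Theorem~\ref{theo:sandwich} gives (b).

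For (c), note that $\Theta_l(0)>0$ when $I=l$. When $I=i\ne l$, every third node $j$ satisfies $\delta(j)+\delta_j(l)\ge\delta(l)$, and equality has probability zero. So $\Theta_l(0)>0$ exactly when $\delta_i(l)>\delta(l)$, which has probability $1/2$. Thus $R_l(0)=(1+p_l)/2$. If $p_l<1/(2k-1)$, this exceeds $kp_l$. By the monotonicity of $R_l$ in the other coordinates, $\tau_l^-$ cannot vanish. Hence $x_l(\tau^-)>0$. Also $x_o(\tau^-)>0$, since $\Lambda_o(\tau^-)>0$ when $I=l$. Apply Theorem~\ref{theo:sandwich}.
\end{proof}

\section{The exact limit for metric delays}
In this section the delays are metric. Then $R_l(0)=p_l$, so $\tau^-=0$, and Theorem~\ref{theo:sandwich} alone gives no lower bound. We show that the stationary law selects $\tau^+$.

\subsection{The critical number of references}
Let $\Gamma_{ijl}:=d_{ij}+d_{jl}-d_{il}\ge0$. The set $[i,l]:=\{j:\Gamma_{ijl}=0\}$ consists of the nodes on shortest routes from $i$ to $l$. It contains $i$ and $l$, and $[l,l]=\{l\}$. Define
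\begin{equation}\label{eq:kc}
k_c:=\inf_{a\in(0,\infty)^N}\ \max_{l\in\Nodes}\ \frac1{p_l}\sum_{i\in\Nodes}\frac{p_i\,a_l}{\sum_{j\in[i,l]}a_j}.
\end{equation}

\begin{lem}[Properties of $k_c$]\label{lem:kc}
\leavevmode
\begin{itemize}
\item[(a)] If $\tau_l>0$, then $s\mapsto R_l(s\tau)$ is strictly decreasing on $(0,\infty)$. Its limit $R_l^0(\tau)$ at $0$ satisfies $k_c=\inf_{y\in(0,\infty)^N}\max_lR^0_l(y)/p_l$.
\item[(b)] We have $\tau^+\ne0$ if and only if $k<k_c$.
\item[(c)] With $\Neff$ as in~\eqref{eq:neff}, $k_c\le(1+\Neff)/2\le(N+1)/2$. The first inequality is an equality if $\Gamma_{ijl}>0$ for all distinct $i,j,l$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We have
\[
R_l(s\tau)=\P\bigl(\tau_lE_l<\Gamma_{Ijl}/s+\tau_jE_j\text{ for all }j\ne l\bigr).
\]
This is nonincreasing in $s$, and the contribution of $I=l$ is strictly decreasing. As $s\downarrow0$, only the constraints with $j\in[I,l]$ remain. Setting $a_j=1/y_j$ gives~\eqref{eq:kc}. If $\Gamma_*$ is the least positive value of $\Gamma$, the same formula shows that
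\begin{equation}\label{eq:R0}
0\le R_l^0(\tau)-R_l(\tau)\le e^{-\Gamma_*/\tau_l}.
\end{equation}

(b) Suppose that $\tau^+\ne0$. By (a), there is $k'>k$ with $R_l^0(\tau^+)\ge k'p_l$ whenever $\tau_l^+>0$. The function $R_l^0$ is invariant under scaling. Any positive $y$ can be scaled so that $y\ge\tau^+$, with equality in some coordinate $l$. Then $R_l^0(y)\ge R_l^0(\tau^+)\ge k'p_l$. Hence $k_c\ge k'>k$.

Suppose that $\tau^+=0$, and let $\bar y:=\max\{s^\circ,4\}y^\circ$. For $0<\eps\le1$, the monotone map $F+\eps\1$ sends $[0,\bar y]$ into itself, so it has a fixed point $\tau^\eps$ there. This vector is positive and satisfies $R_l(\tau^\eps)<kp_l$ for all $l$. Every limit point as $\eps\downarrow0$ is a fixed point of $F$, so $\tau^\eps\to0$. By~\eqref{eq:R0}, $k_c\le k$.

(c) Put
\[
w_l(a):=\sum_{i\ne l}\frac{p_ip_l\,a_l}{a_i+a_l},\qquad
\chi:=\frac{\Neff-1}2=\max_{S\neq\emptyset}\frac{\sum_{i,l\in S,\ i<l}p_ip_l}{\sum_{l\in S}p_l^2}.
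\]
The $l$th expression in~\eqref{eq:kc} is at most $1+w_l(a)/p_l^2$, with equality when all triangle inequalities are strict. Since $\Neff\le N$, it suffices to show that $\inf_a\max_lw_l(a)/p_l^2=\chi$.

For every $S$ we have $\sum_{l\in S}w_l(a)\ge\sum_{i,l\in S,\,i<l}p_ip_l$. So the infimum is at least $\chi$. Conversely, let $\chi'>\chi$, and for $z\in(-\infty,0]^N$ put
\[
\Psi(z):=\sum_{i<l}p_ip_l\log(e^{z_i}+e^{z_l})-\chi'\sum_lp_l^2z_l.
\]
With $S_t:=\{l:z_l<-t\}$, the bound $\log(e^{z_i}+e^{z_l})\ge\max\{z_i,z_l\}$ gives
\[
\Psi(z)\ge\int_0^\infty\Bigl(\chi'\sum_{l\in S_t}p_l^2-\sum_{i,l\in S_t,\ i<l}p_ip_l\Bigr)dt
\ge(\chi'-\chi)\sum_lp_l^2|z_l|.
\]
So $\Psi$ attains its minimum. At a minimiser, every coordinate can be decreased, so $\partial_l\Psi\le0$ for all $l$. This says that $w_l(a)\le\chi'p_l^2$ for $a=(e^{z_j})_j$.
\end{proof}

\subsection{Nucleation}
Assume that $k<k_c$. By Lemma~\ref{lem:kc}, $\tau^+\ne0$ and $k\le N-1$. Put
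\[
S:=\{l:\tau_l^+>0\},\qquad Z(t):=\min_{l\in S}\frac{U_l(t)}{\tau_l^+},\qquad
\D:=\{d_{ij}:i\ne j\},
\]
and $d_*:=\min\D$. Fix $\bar s\in(0,1)$. We will see that falling below the level $Z=\bar s$ has probability at most $Ce^{-c\lambda}$ per unit time, whereas reaching this level has probability at least $e^{-o(\lambda)}$.

\begin{lem}[Growth rule]\label{lem:rule}
There are $\kappa>1$, $K\ge1$ and $\beta\in(0,1)$ with the following property. For $s\in(0,\bar s]$, let $G(s,t)$ be the implication
\[
Z\ge s\text{ on }\bigcup_{d\in\D}[t-d-Ks,\,t-d]\quad\Longrightarrow\quad Z\ge\kappa s\text{ on }[t,t+\beta s].
\]
Given any history up to time $t'-Ks-\Delta$, the probability that $G(s,t)$ fails for some $t\in[t',t'+\beta s]$ is at most $Ce^{-c\lambda s}$. This remains true if the dynamics is modified as in Remark~\ref{rem:modified}, outside the intervals $[t'-d-Ks,\,t'-d+2\beta s]$, $d\in\D\cup\{0\}$.
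\end{lem}

\begin{proof}
By Lemma~\ref{lem:kc}(a), there is $\kappa>1$ with $R_l(s\tau^+)\ge\kappa^3kp_l$ for all $l\in S$ and $s\le\bar s$. Let $\tau$ be the vector $s\tau^+$ with its $l$th coordinate multiplied by $\kappa^2$. Since $x_l$ is monotone, \eqref{eq:xR} gives $R_l(\tau)\ge\kappa kp_l$.

The hypothesis of $G(s,t)$ implies $Z\ge s$ on each interval $[t'-d-(K-1)s,t'-d]$. For large $K$, Lemma~\ref{lem:growth} then gives $Z(t')\ge\kappa^2s$, outside an event of probability $Ce^{-c\lambda s}$. Outside another such event, at most $4\beta\lambda s$ blocks reach each node during $[t',t'+2\beta s]$. For small $\beta$, they lower $Z$ by at most $(\kappa^2-\kappa)s$.
\end{proof}

Let $H(t)$ be the event that $Z\ge\bar s$ on $[t-\Delta-K,t]$, and let $L:=\log\lambda$.

\begin{prop}[Nucleation]\label{prop:nucleation}
Let $B_0$ be the event that the pool sizes at time $0$ and the number of blocks issued in $(-\Delta,0]$ are all at most $\lambda^2$. For large $\lambda$,
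\[
\P(H(L)\mid\F_0)\ge e^{-C\lambda/L}\qquad\text{on }B_0.
\]
\end{prop}

\begin{proof}
We force the pools to be moderately large near finitely many points of a lattice. The growth rule then does the rest.

\smallskip
\noindent\emph{Step 1: a lattice adapted to the delays.}
Let $\eta:=L^{-5}$. By Dirichlet's simultaneous approximation theorem, there are integers $1\le q\le\lceil1/\eta\rceil^{N^2}$ and $n_d$ with $|qd-n_d|\le\eta$ for all $d\in\D$. Put
\[
\zeta:=\frac1q\Bigl(1-\frac{4\eta}{qd_*}\Bigr),\qquad
e_d:=d-n_d\zeta=\Bigl(d-\frac{n_d}q\Bigr)+\frac{n_d}{q}\cdot\frac{4\eta}{qd_*}.
\]
For large $\lambda$ we obtain
\[
L^{-C}\le\zeta\le1,\qquad \eta\zeta\le e_d\le C\eta\zeta,\qquad n_d\zeta\ge d_*/2.
\]
Set $e_0:=0$, $M:=\lceil\lambda\zeta L^{-2}\rceil$ and $w_0:=\zeta L^{-2}/(8k)$. Choose the integer $r_0=O(\log L)$ for which $s_0:=\bar s\kappa^{-r_0}$ lies in $[\zeta L^{-4},\kappa\zeta L^{-4})$. For large $\lambda$, every $e_d$ is at most $s_0$. Finally, put $K':=K+1$, $t_0:=\Delta+K'$ and $t_1:=t_0+2\Delta+K$.

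\smallskip
\noindent\emph{Step 2: forcing the seeds.}
For $l\in S$, choose an interval $I_l\subset[-C/\lambda,0)$ of length $1/\lambda$. We do this so that, for every node $i$, the intervals $I_l-e_{d_{il}}$, $l\in S$, are disjoint. They can be chosen one after another, since each earlier choice excludes a set of positions of measure $O(1/\lambda)$.

A \emph{seed} is a pair $(n,l)$ with $l\in S$ and $n\zeta\in[t_0,t_0+\Delta]$. For each seed, pick distinct nodes $i_1,\dots,i_k\ne l$ with $d_{i_1l}\le\dots\le d_{i_kl}$. Cut $n\zeta+I_l$ into $(k+1)M$ equal slots. We make two requirements.
\begin{itemize}
\item In each slot exactly one block reaches $l$. The issuers are $i_1,\dots,i_k,l$ in this order, repeated for $M$ rounds.
\item In each round, the block of $l$ references the other $k$ blocks of that round.
\end{itemize}
The first requirement concerns the issuance of each node $i$ during $n\zeta+I_l-d_{il}$. For fixed $i$ these intervals are disjoint, so the requirements of different seeds are independent. All these intervals lie in $(0,t_0+\Delta)$ and in $\zeta\Z+[-C\eta\zeta,0)$.

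The second requirement can be met. Indeed, if a block $b'$ of node $j$ references a block $b$ of node $i$, then
\begin{equation}\label{eq:order}
A_{b'}(l)\ge A_b(l)+\Gamma_{ijl}.
\end{equation}
So the block of $i=i_r$ could be removed too early only by a block of the same round, issued by $j=i_{r'}$ with $r'>r$. But then $\Gamma_{ijl}\ge d_{ij}>1/\lambda$, which contradicts~\eqref{eq:order}.

Given $\F_0$, let $\Q$ be the law of the process in which the issuance times are conditioned on the first requirement and the second requirement is imposed. There are at most $CM/\zeta\le C\lambda/L^2$ slots. Under $\P$, each slot has its prescribed content with probability at least $\lambda^{-2}$. While the pools are at most $3\lambda^2$, each prescribed choice of tips has conditional probability at least $(3\lambda^2)^{-k}$. On $B_0$, the pools obey this bound up to time $t_0+\Delta$ with $\Q$-probability $1-o(1)$. Therefore
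\[
\P(H(L)\mid\F_0)\ge e^{-C\lambda/L}\bigl(\Q(H(L))-o(1)\bigr).
\]
It remains to show that $\Q(H(L))\to1$. The estimates below are uniform in the past.

\smallskip
\noindent\emph{Step 3: events that are likely under $\Q$.}
At the end of the seed $(n,l)$, the pool of $l$ contains the $M$ blocks that $l$ has just issued. References to them by other nodes need a time at least $2d_*$ to come back. Since $e_d\ge\eta\zeta\gg1/\lambda$ for $d\in\D$, the other forced intervals of node $l$ near $n\zeta$ precede $n\zeta+I_l$. So the number of further blocks issued by $l$ up to time $n\zeta+w_0$ is Poisson, with mean at most $\lambda w_0+C$. It is at most $M/(2k)$, except with probability $e^{-cM}$. In that case $X^{(l)}\ge M/2$ on $n\zeta+[0,w_0]$. Since $M/\lambda\gg s_0$, with $\Q$-probability $1-o(1)$ we have
\begin{equation}\label{eq:seeds}
Z\ge s_0\text{ on }n\zeta+[0,w_0]\qquad\text{whenever }n\zeta\in[t_0,t_0+\Delta].
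\end{equation}

Also with $\Q$-probability $1-o(1)$, the rule $G(s,t)$ holds simultaneously in the following cases:
\begin{itemize}
\item $s=s_0$ and $t\in[t_0,L]\cap(\zeta\Z+[K's_0,w_0])$;
\item $s\in\{s_0,\kappa s_0,\dots,\bar s\}$ and $t\in[t_1,L]$.
\end{itemize}
Indeed, the intervals in Lemma~\ref{lem:rule} lie in $\zeta\Z+[0,\zeta/2]$ in the first case, and in $[t_0+\Delta,\infty)$ in the second. They therefore avoid the forced intervals. We need at most $L^C$ applications of that lemma, and each fails with probability at most $C\exp(-c\lambda L^{-C})$. The rest of the proof is deterministic.

\smallskip
\noindent\emph{Step 4: propagation along the lattice.}
Let $\omega_n:=2K's_0n\zeta/d_*$. We claim that, up to time $L$, we have $Z\ge s_0$ on $n\zeta+[\omega_n,w_0]$ whenever $n\zeta\ge t_0$. For $n\zeta\le t_0+\Delta$ this is~\eqref{eq:seeds}. For larger $n$ we use induction. We have $(n-n_d)\zeta\ge t_0$ and $\omega_n-\omega_{n-n_d}\ge K's_0$. Hence, for $t\in n\zeta+[\omega_n,w_0]$ and $d\in\D$,
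\[
[t-d-Ks_0,\,t-d]\subset(n-n_d)\zeta+[\omega_{n-n_d},w_0].
\]
So $G(s_0,t)$ applies, and the claim follows. For $n\zeta\le L$ we have $\omega_n\le C\zeta L^{-3}\le w_0/2$.

\smallskip
\noindent\emph{Step 5: growth.}
Write $\mathcal P(s,u,w;t)$ for the statement that $Z\ge s$ on $(\zeta\Z+[u,w])\cap[t,L]$. Step~4 gives $\mathcal P(s_0,w_0/2,w_0;t_1)$, and $w_0/2\ge K's_0$.

Let $s$ be one of the levels of Step~3, let $t\ge t_1$, and let $w-u\ge K's$. Since $0\le e_d\le s$, the growth rule gives
\begin{equation}\label{eq:raise}
\mathcal P(s,u,w;t)\ \Longrightarrow\ \mathcal P(\kappa s,\,u+K's,\,w+\beta s;\,t+\Delta+K').
\end{equation}
Combining the two sides of~\eqref{eq:raise}, we also get
\begin{equation}\label{eq:widen}
\mathcal P(s,u,w;t)\ \Longrightarrow\ \mathcal P(s,\,u,\,w+\beta s;\,t+\Delta+K').
\end{equation}
Apply~\eqref{eq:widen} $\lceil\kappa K'/\beta\rceil$ times, and then~\eqref{eq:raise} once. This replaces $s$ by $\kappa s$ and preserves the condition $w-u\ge K's$. After $r_0$ such cycles the level is $\bar s$. A bounded number of further applications of~\eqref{eq:widen} gives $w-u\ge\zeta$. Thus $Z\ge\bar s$ on $[C\log L,L]$, which implies $H(L)$ for large $\lambda$.
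\end{proof}

\subsection{The limit theorem}
\begin{theo}[Limit and threshold for metric delays]\label{theo:metric}
Let the delays be metric, and let $\tau^+$ be the greatest solution of~\eqref{eq:balance}. For every $l\in\Nodes\cup\{o\}$ and $\eps>0$,
\[
\P\bigl(|X_0^{(l)}/\lambda-x_l(\tau^+)|>\eps\bigr)\le Ce^{-c\lambda},
\qquad\text{and}\qquad \E X_0^{(l)}/\lambda\to x_l(\tau^+).
\]
The limits are $x_l(\tau^+)=kp_l\tau_l^+$ for $l\in\Nodes$, and $x_o(\tau^+)=\E\min_j\{d_{Ij}+\tau_j^+E_j\}$.

With $k_c$ as in~\eqref{eq:kc}, the ledger is congested if $k<k_c$ and uniformly bounded if $k>k_c$. If $k=k_c$, all the limits vanish.
\end{theo}

\begin{proof}
If $k\ge k_c$, then $\tau^+=0$, and Theorem~\ref{theo:sandwich} gives the limits. If $k>k_c$, Lemma~\ref{lem:kc}(a) provides a positive $y$ and $\rho<1$ with $R_l(sy)\le R_l^0(y)\le\rho kp_l$ for all $s>0$. So Proposition~\ref{prop:tails} applies with $s_*=0$.

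Let $k<k_c$. The event $H(t)$ and the rule $G(\bar s,t)$ together imply $H(t')$ for all $t'\in[t,t+\beta\bar s]$. By Lemma~\ref{lem:rule}, $\P(H(0)\setminus H(L))\le CLe^{-c\lambda}$. By stationarity, $\P(H(L)\setminus H(0))$ has the same value. Proposition~\ref{prop:nucleation} therefore gives
\[
e^{-C\lambda/L}\,\P(B_0\setminus H(0))\le CLe^{-c\lambda}.
\]
The event $B_0$ is overwhelming, and hence so is $H(0)$. As $\bar s<1$ was arbitrary, $\underline u\ge\tau^+$. Theorem~\ref{theo:sandwich} now gives the concentration, and the moment bounds give convergence of the means. Finally, $x_o(\tau^+)>0$, because $\Lambda_o(\tau^+)>0$ when $I\in S$.
\end{proof}

\begin{cor}[Equal rates and constant delay]\label{cor:closed}
Let $p_i=1/N$ and $d_{ij}=h$ for all $i\ne j$. Then $k_c=(N+1)/2$. If $k<k_c$, then for $l\in\Nodes$,
\[
\frac{\E X_0^{(l)}}{\lambda h}\to\frac{2k}{N\log\frac{N-1}{N+1-2k}},\qquad
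\frac{\E X_0^{(o)}}{\lambda h}\to\frac{2\bigl(N-\sqrt{(N-1)(N+1-2k)}\bigr)}{N\log\frac{N-1}{N+1-2k}}.
\]
\end{cor}

\begin{proof}
Lemma~\ref{lem:kc}(c) gives $k_c$. By symmetry, $\tau^+=s\1$. Put $z:=e^{-2h/s}$. Node $l$ wins the race with probability $1-z+z/N$ if $I=l$, and with probability $(1-z)/2+z/N$ otherwise. The balance equation is therefore
\[
\frac{N+1}2-\frac{N-1}2\,z=k,
\]
so $z=(N+1-2k)/(N-1)$. The limits of the rescaled pools are $x_l=ks/N$ and $x_o=s(1-\sqrt z)+s\sqrt z/N$.
\end{proof}

Both expressions tend to $k/(k-1)$ as $N\to\infty$. So~\eqref{eq:popov} is the limit of a large network with $k$ fixed.

\begin{rem}
The threshold depends on the topology. Consider gossip on a cycle of $N=2n+1$ equally active nodes with equal edge latencies. In~\eqref{eq:kc}, a constant $a$ gives the value $\sum_i1/|[i,l]|$. For any other $a$, a node with maximal $a_l$ gives at least this value. Hence $k_c=1+2\sum_{r=1}^n1/(r+1)\sim2\log N$.
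\end{rem}

\section{General random delays}

\subsection{A threshold without the triangle inequality}\label{sec:general}
Gossip with strongly fluctuating edge delays, as simulated in~\cite{MARR}, need not satisfy Assumption~\ref{ass:tri}. In this subsection we assume only that the delays are atomless.

Given $\delta,\delta_1,\dots,\delta_N$, call node $j$ \emph{active} if
\[
\delta(j)<\delta(i)+\delta_i(j)\qquad\text{for every active }i\ne j.
\]
The inequality is automatic when $\delta(i)\ge\delta(j)$. So the rule defines the active nodes recursively, in order of increasing $\delta(j)$. They are the nodes that would reference a block if every node reacted instantly. Put
\[
r_l:=\P(l\text{ is active}),\qquad k_a:=\max_lr_l/p_l.
\]

\begin{lem}[Load when the pools are small]\label{lem:load}
For every $\eps\in(0,1)$ there are $a>0$ and $\eta\in(0,\eps)$ with the following property. Let $l\in\Nodes$ and $0<s\le1$. Let $\sigma$ be the first time from $T-\Delta$ on at which $\max_jU_j>a$, and put $T_1:=T+s+\Delta+\eta$. With probability at least $1-Ce^{-c\lambda s}$:
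\begin{itemize}
\item[(a)] at most $(r_l+\eps)\lambda s$ blocks enter the pool of $l$ during $(T,\min\{T+s,\sigma\}]$;
\item[(b)] if $\sigma>T_1$, node $l$ references at least $(r_l-\eps)\lambda s$ blocks during $(T,T+s+\eta]$.
\end{itemize}
Part (a) also holds for the process started from the genesis.
\end{lem}

\begin{proof}
A \emph{near tie} is the event that $|\delta(i)+\delta_i(j)-\delta(j)|\le\eta$ for some $i\ne j$. As the delays are atomless, we can choose $\eta$ so that a near tie has probability at most $\eps/10$. Then choose $a$ with $Ne^{-\eta/a}\le\eps/10$.

A block $b$ is \emph{late} at $j$ if it belongs to the pool of $j$ at time $A_b(j)+\eta$. A \emph{completion} of $b$ at time $t$ is a value of $(\delta,\delta_1,\dots,\delta_N)$ that agrees with the history of $b$. This means that $\delta=\delta^{(b)}$, and that $\delta_j=\delta^{(b')}$ whenever $j$ has referenced $b$ with a block $b'$ by time $t$.

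Take a completion at time $t$ without a near tie. Suppose that $b$ is not late at any $j$ with $A_b(j)+\eta\le t$. We claim that:
\begin{itemize}
\item[(i)] $b$ never enters the pool of an inactive $j$ with $A_b(j)\le t$;
\item[(ii)] every active $j$ with $A_b(j)+\eta\le t$ references $b$ by time $A_b(j)+\eta$.
\end{itemize}
We use induction on $\delta(j)$. If $j$ is inactive, some active $i$ has $\delta(i)+\delta_i(j)<\delta(j)-\eta$. By (ii) for $i$, the reference of $i$ reaches $j$ before $b$ does. This proves (i). Now let $j$ be active, and suppose that a reference by some $i\ne j$ reaches $j$ by time $A_b(j)+\eta$. Then $\delta(i)+\delta_i(j)\le\delta(j)+\eta$. As there is no near tie, $\delta(i)+\delta_i(j)<\delta(j)$. So $i$ is inactive, which contradicts (i) for $i$. Since $b$ is not late at $j$, node $j$ must have referenced it. This proves (ii).

For each block that reaches $l$ during $(T,T+s]$, we use the following scores, all frozen at time $\sigma$. Let $\varphi_b(t)$ be the probability that $l$ is active or that there is a near tie, when the undetermined vectors $\delta_j$ of a completion are sampled from the laws $\mu_j$. Define $\varphi_b'(t)$ in the same way, with ``inactive'' in place of ``active''. These scores have zero drift. Their masses are at most $(r_l+\eps/10)\lambda s$ and $(1-r_l+\eps/10)\lambda s$, respectively.

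For each $j$ we also use a lateness score. It is $0$ once a reference to $b$ has been issued that reaches $j$ by time $A_b(j)+\eta$. Otherwise it is $e^{-u/a}$, where $u$ is the length of $[A_b(j),A_b(j)+\eta]\cap[t,\infty)$. Whenever this score is increasing, $b$ belongs to the pool of $j$, and $j$ references it at rate at least $1/a$. So the drift is nonpositive. The mass is at most $e^{-\eta/a}\lambda s$.

Let $t:=\min\{\sigma,T_1\}$, and apply Lemma~\ref{lem:conc} with $M=\lambda s$ to each of these families. Outside an event of probability $Ce^{-c\lambda s}$, at most $\eps\lambda s/5$ of our blocks are late somewhere by time $t$, and
\[
\sum_b\varphi_b(t)\le(r_l+\eps/5)\lambda s,\qquad
\sum_b\varphi'_b(t)\le(1-r_l+\eps/5)\lambda s.
\]
By (i), a block that enters the pool of $l$ by time $t$ and is not late has $\varphi_b(t)=1$. This gives (a).

If $\sigma>T_1$, then by (ii) a block that is not late, and that $l$ does not reference within time $\eta$ of its arrival, has $\varphi_b'(t)=1$. Except with probability $e^{-c\lambda s}$, at least $(1-\eps/5)\lambda s$ blocks reach $l$ during $(T,T+s]$. This gives (b).
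\end{proof}

\begin{theo}[Threshold for general atomless delays]\label{theo:general}
Let the delays be atomless.
\begin{itemize}
\item[(a)] If $k>k_a$, then for the process started from the genesis, all $T>0$ and all $M\le c\lambda$,
\[
\P\Bigl(\sup_{t\le T}\max_{l\in\Nodes}X_t^{(l)}>M\Bigr)\le C(1+\lambda T)e^{-cM}.
\]
\item[(b)] If $k<k_a$, then in the stationary regime $\E\max_{l\in\Nodes}X_0^{(l)}\ge c\lambda$ for large $\lambda$.
\end{itemize}
\end{theo}

\begin{proof}
(a) Choose $\eps$ with $r_l+2\eps\le kp_l$ for all $l$, and take $a$ from Lemma~\ref{lem:load}. We may assume that $4k\le M\le k\lambda p_{\min}a$ and that $s:=M/(8k\lambda)\le1$. Let $\sigma$ be the first time at which $\max_jU_j>a$. Cover $[0,T]$ by consecutive cells of length $s$.

Outside an event of probability $C(1+\lambda T)e^{-cM}$, three things hold for every node $l$ and every cell. At most $M/(4k)$ blocks reach $l$. Node $l$ issues at least $(r_l+\eps)\lambda s/k$ blocks. At most $(r_l+\eps)\lambda s$ blocks enter its pool up to time $\sigma$.

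Consider a cell that ends by time $\sigma$. If the pool starts at or above $M/2$, it stays at or above $M/4\ge k$. Every issuance then removes $k$ tips, so the pool ends no larger than it started. If it starts below $M/2$, it ends below $5M/8$. Hence all pools are at most $3M/4$, up to and including time $\min\{\sigma,T\}$. By the upper bound on $M$, this forces $\sigma>T$.

(b) Choose $l$ and $\eps$ with $r_l-\eps>(1+\eps)^2kp_l$, and apply Lemma~\ref{lem:load} with $T=0$ and $s=1$. With overwhelming probability, node $l$ issues at most $(1+\eps)^2\lambda_l$ blocks during $(0,1+\eta]$. These are too few for the references counted in part (b) of that lemma. So, with overwhelming probability, $\max_jU_j>a$ at some time in $[-\Delta,2+\Delta]$. By the grid argument, $\max_jU_j>a/2$ at one of a bounded number of fixed times. By stationarity, $\P(\max_jU_j(0)>a/2)\ge c$.
\end{proof}

\begin{cor}[Independent uniform delays]
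For equal rates and independent delays uniform on $(0,\Delta)$, we have $\sqrt N/3\le k_a\le2\sqrt N+1$.
\end{cor}

\begin{proof}
Take $\Delta=1$. By symmetry, $k_a$ is the mean number of active nodes. Given $\delta(l)=t$, a union bound shows that $l$ is inactive with probability at most $t+Nt^2/2$. Integrating over $t\le N^{-1/2}$ gives the lower bound.

For the upper bound, let $m:=\lceil\sqrt N\rceil$. Examine the nodes in order of arrival, and reveal the variables $\delta_i(j)$ only when $j$ is examined. Let $n_t$ be the number of nodes not reached by time $t$. If the $m$th active node appears at time $t$, each remaining node is active with probability at most $(1-t)^{-1}\int_0^1(1-u)^m\,du$. The process $n_t/(1-t)$ is a nonnegative martingale started at $N-1$. Hence $k_a\le m+(N-1)/(m+1)$.
\end{proof}

\subsection{Bistability}
For random delays, the gap between $\tau^-$ and $\tau^+$ can correspond to two long-lived regimes.

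\begin{theo}[Two long-lived regimes]\label{theo:bistable}
There are a network with equal rates and atomless delays satisfying Assumption~\ref{ass:tri}, and constants $0<\alpha_1<\alpha_2$ and $C_0$, such that the following events are overwhelming for $k=2$.
\begin{itemize}
\item[(a)] Starting from the genesis, all local pools stay at most $\alpha_1\lambda$ until time $e^{c\lambda}$.
\item[(b)] Starting from $\lceil C_0\lambda\rceil$ tips known to all nodes, with no block in transit, all local pools stay at least $\alpha_2\lambda$ until time $e^{c\lambda}$.
\end{itemize}
Consequently, for one of these two initial states, the total variation distance to the stationary law is at least $1/2-o(1)$ until time $e^{c\lambda}$.
\end{theo}

\begin{proof}
Let each block have a single random delay $H$, common to all receivers. Assumption~\ref{ass:tri} then holds. With probability $q:=4/9$ the block is \emph{fast}, and $H$ is uniform on $(0,\eps^4)$. Otherwise it is \emph{slow}, and $H$ is uniform on $(1,1+\eps^2)$. Write $H$ and $H_j$ for the delays in $\delta$ and $\delta_j$.

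Given $I=i\ne l$, node $l$ wins the race at $\tau=s\1$ if and only if
\[
E_l<E_i+\frac{H_i-H}s\qquad\text{and}\qquad E_l<E_j+\frac{H_j}s\quad\text{for all }j\ne i,l.
\]
Let $\eps\to0$, with $s=\eps$ or $s=\eps^3$. Then $H_j/s$ tends to $0$ for fast delays and to $\infty$ for slow ones. The ratio $(H_i-H)/s$ tends to $-\infty$, $0$ or $+\infty$. The probability $\pi$ of the limit $-\infty$ is $q(1-q)$ for $s=\eps$, and $q(1-q)+(1-q)^2/2$ for $s=\eps^3$.

In the other two cases the winning probability tends to $\E[1/(B+2)]$ and $\E[1/(B+1)]$, where $B$ is binomial with parameters $N-2$ and $q$. Both are asymptotic to $1/(qN)$ as $N\to\infty$. Given $I=l$, the winning probability tends to $1-q$ in the same iterated limit. Therefore
\[
\lim_{N\to\infty}\lim_{\eps\to0}NR_l(s\1)=1-q+\frac{1-\pi}q=
\begin{cases}9/4,&s=\eps,\\ 137/72,&s=\eps^3.\end{cases}
\]
Fix $N$ large and then $\eps$ small, so that $R_l(\eps^3\1)<2/N<R_l(\eps\1)$. Put $\alpha_1:=2\eps^3/N$ and $\alpha_2:=2\eps/N$.

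(a) Let $\tau:=\eps^3\1$, so that $F_l(\tau)<\eps^3$. No block is $\tau$-exposed before the first time $\sigma$ at which $\max_jU_j>\eps^3$. By Lemma~\ref{lem:comp}(a), for each fixed $t$, the event that $t<\sigma$ and $U_l(t)>(F_l(\tau)+\eps^3)/2$ has exponentially small probability. The grid argument and a union bound give $\sigma>e^{c\lambda}$ for small $c$.

(b) By continuity, there is $\kappa>1$ such that $R_l>2/N$ at the vector with $l$th coordinate $\kappa\eps$ and all other coordinates $\eps$. Lemma~\ref{lem:growth} then provides a constant $D$ such that $\min_jU_j\ge\eps$ on $[t-D,t]$ implies $\min_jU_j(t)\ge\kappa\eps$, outside an exponentially unlikely event. By the grid argument, the bound $\min_jU_j\ge\eps$ then extends over a further interval of fixed length. For large $C_0$ it holds on $[0,D]$, because each arrival removes at most two tips. A union bound completes the proof of (b).

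The last assertion holds because the stationary law gives probability at most $1/2$ to one of the two disjoint ranges of pool sizes.
\end{proof}

\section{Discussion and extensions}
Under the triangle inequality, a number of references that depends only on the network keeps the stationary backlog bounded at every throughput. For deterministic or atomless delays we have found the exact threshold. We close with one consequence and the questions that our proofs leave open.

\textbf{Unequal rates:} For deterministic delays with strict triangle inequalities, unequal rates lower the threshold, since $\Neff<N$. For atomless delays satisfying the triangle inequality they raise it, since $1/p_{\min}>N$. In the second case half of all foreign blocks reach a node before any reference to them, however quickly the other nodes react. A node that issues rarely cannot keep up.

\textbf{The critical case:} In Theorems~\ref{theo:atomless} and~\ref{theo:metric}, we prove only that the pools are $o(\lambda)$ at the threshold. Their true order is open, already for three equally active nodes with a constant delay and $k=2$.

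\textbf{Random delays:} When $\tau^-\ne\tau^+$ and the delays are random, we do not know which regime carries the stationary law. Theorem~\ref{theo:bistable} suggests that this requires comparing two large deviation costs. For random delays with atoms we have Theorems~\ref{theo:sandwich} and~\ref{theo:atomless}(a,b), but no sharp threshold. Without the triangle inequality, our upper bound concerns the process started from the genesis, and we make no claim about the stationary law above $k_a$.

\end{document}
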